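# On characterizing Independence of Tests in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that several independence statements represented in a DAG $L$ are tested on the same sample. We characterize, in graphical terms, when their exact p-values are mutually independent for every sample size and every discrete distribution Markov to $L$. The criterion can be checked in polynomial time and is also sufficient for Gaussian data. For elementary statements it holds iff they all occur along one sequence of legal arrow reversals and addings starting in $L$. We deduce the exact null law of the likelihood ratio for any two nested Gaussian DAG models, and the order of the penalty needed to prevent overfitting. We also show that DAG models are the only independence models which can be defined by statements with independent tests.

## 1 Introduction

A search over Bayesian network structures repeatedly compares a DAG $L$ with a DAG $K$ which represents fewer independence statements. The graphical side of this comparison is understood. Meek (1997) conjectured that $K$ can be reached from $L$ by legal arrow reversals and addings. Kočka, Bouckaert and Studený (2001) verified this for DAGs which differ in one adjacency, and Chickering (2002) proved it in general.

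Each adding gives up one statement. Hence the likelihood ratio statistic of $L$ against $K$ is a sum of statistics of conditional independence tests, all computed from the same data, and its law depends on their joint law. This leads to the *joint testing problem*: for which lists of statements represented in $L$ are the tests mutually independent in finite samples?

Exact results are known for nested decomposable models (Sundberg 1975, Porteous 1989, Lauritzen 1996) and for Gaussian DAGs with a common causal ordering (Andersson Perlman 1998). However, Remark 6.1 of (Kočka et al. 2001) shows that nested models need not have representatives with a common ordering. We know of no earlier necessary and sufficient condition, although procedures such as the d-separation test of Shipley (2000) combine p-values as if they were independent.

This paper gives such a condition. Sections 2 and 3 contain basic and specific concepts. Section 4 contains the main result, whose necessity part rests on the dependence complexes of Kočka et al. In Section 5 no DAG is given in advance, and independence of the tests is shown to produce one. Section 6 applies the main result to the comparison of nested models.

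## 2 Basic concepts

Variables are identified with the elements of a finite set $N$, and $AB$ means $A\cup B$. A *statement* is a disjoint triplet $\sigma=\langle A,B|C\rangle$ with $A,B\neq\emptyset$, identified with $\langle B,A|C\rangle$. Its *support* is $R_\sigma=ABC$. It is *elementary* if $|A|=|B|=1$. A *list* is a finite family of statements, possibly with repetitions.

Discrete distributions have arbitrary finite state spaces, and Gaussian distributions are regular. Logarithms are natural.

### 2.1 Graphical concepts

For a DAG $G$ we write $pa_G$, $an_G$ and $\mathcal E(G)$ for parents, ancestors and edges. The *family* of $v$ is $\{v\}\cup pa_G(v)$. A set is *ancestral* if it contains the parents of all its nodes. A distribution is *Markov to* $G$ if it factorizes recursively along $G$.

Let $\mathcal I(G)$ be the set of statements represented in $G$ by d-separation or, equivalently, by the moralization criterion. These are exactly the statements valid in all discrete distributions Markov to $G$. They are also valid in the Gaussian ones (Geiger et al. 1990, Meek 1995, Lauritzen 1996).

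A *legal arrow reversal* reverses $a\to b$ when $pa_G(b)=pa_G(a)\cup\{a\}$. A *legal arrow adding* inserts a new arrow $a\to b$ without creating a directed cycle. The *label* of this adding is $\langle a,b|pa_G(b)\rangle$, with the parents taken before the adding. A *Meek sequence* is a sequence of DAGs linked by these two operations.

A *dependence complex* between $a$ and $b$ for $C$ consists of a path between $a$ and $b$ which is active w.r.t. $C$, and of one *rope* for each collider outside $C$. A rope is a directed path from that collider to $C$ which meets the active path only in its first node and meets $C$ only in its last node. Different ropes are disjoint.

We use the following known facts. The first is Theorem 4 of (Chickering 2002). The others can be found in Sections 3–5 of (Kočka et al. 2001).

- **(G1)** $\mathcal I(K)\subseteq\mathcal I(L)$ iff there is a Meek sequence from $L$ to $K$.
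- **(G2)** Two DAGs are *equivalent*, that is $\mathcal I(K)=\mathcal I(L)$, iff they have the same edges and immoralities, iff they are linked by legal arrow reversals.
- **(G3)** Let $\mathcal I(K)\subseteq\mathcal I(L)$. Then $\mathcal E(L)\subseteq\mathcal E(K)$, and a path $u,w,v$ of $L$ with $u,v$ non-adjacent in $K$ is an immorality in $K$ iff it is one in $L$.
- **(G4)** Nodes $a,b\notin C$ are d-connected given $C$ iff there is a dependence complex between them for $C$.

An ordering of the nodes of an undirected graph $H$ is *perfect* if the earlier neighbours of each node form a complete set. The graph is *chordal* if it has a perfect ordering. A node is *simplicial* if all its neighbours form a complete set. The following facts are standard (Dirac 1961, Lauritzen 1996).

- **(C1)** Induced subgraphs of chordal graphs are chordal. So is the union of two chordal graphs whose common nodes form a complete set in both.
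- **(C2)** Let $R$ be complete in a chordal graph $H$. Every ordering of $R$ can be continued to a perfect ordering of $H$, and every component of $H-R$ contains a simplicial node of $H$.
- **(C3)** A distribution which is a product of factors on complete sets of a chordal graph is Markov to the orientation of that graph along any perfect ordering.

Let $H$ be a chordal graph over $U\subseteq N$. A DAG over $N$ *extends* $H$ if $U$ is ancestral in it and its induced subgraph for $U$ is $H$ oriented along a perfect ordering. By (G2), two extensions which give the same parents to the nodes outside $U$ are equivalent.

### 2.2 Information

For a set function $h$ with $h(\emptyset)=0$ define the linear functionals
$$I_\sigma(h)=h(AC)+h(BC)-h(ABC)-h(C),$$
$$D_G(h)=\sum_{v\in N}\big[h(\{v\}\cup pa_G(v))-h(pa_G(v))\big]-h(N).$$
They correspond to the semi-elementary and standard imsets of Studený (2005).

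When $h$ is the entropy function of a discrete distribution $Q$ we write $I_\sigma(Q)$ and $D_G(Q)$. Then $I_\sigma(Q)\ge0$, with equality iff $\sigma$ holds in $Q$. Moreover, $D_G(Q)$ is the minimum of the Kullback–Leibler divergence $\mathrm{KL}(Q\|P)$ over all $P$ Markov to $G$. For a complete DAG, $D_G=0$.

OBSERVATION 2.1 If $Z$ is the list of labels of a Meek sequence from $L$ to $K$, then all its members belong to $\mathcal I(L)$ and $D_L-D_K=\sum_{\sigma\in Z}I_\sigma$.

**Proof:** By direct substitution, a reversal does not change $D_G$, and an adding with label $\sigma$ lowers it by $I_\sigma$. If $a\to b$ can be added to $G$, then $a$ is neither a parent nor a descendant of $b$. So the label lies in $\mathcal I(G)\subseteq\mathcal I(L)$. □

### 2.3 Exact tests

A *sample* $x$ has $m$ independent rows with law $P$ and one column $x_v$ for each $v\in N$. A compact group $\Gamma$ acts on columns. In the discrete setting it is the group of permutations of the $m$ entries. In the Gaussian setting it is the group of orthogonal maps of $\mathbb R^m$ which fix the constant vectors.

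A *test statistic* $T_\sigma$ is a measurable real function of the columns in $R_\sigma$ which is unchanged when one element of $\Gamma$ is applied to all of them. Let $\gamma$ be uniform on the subgroup which fixes each column in $C$, and put $T'=T_\sigma(x_A,\gamma x_B,x_C)$. The *exact p-value* is
$$p_\sigma=\Pr\nolimits_\gamma\{T'>T_\sigma(x)\}+\xi_\sigma\Pr\nolimits_\gamma\{T'=T_\sigma(x)\}.$$
Here the $\xi_\sigma$ are auxiliary independent uniform variables on $[0,1]$ which break ties. We need three properties.

- **(T1)** $p_\sigma$ is unchanged when one element of $\Gamma$ is applied to all columns in $R_\sigma$. Indeed, this only conjugates the subgroup.
- **(T2)** For fixed $x$, the value of $p_\sigma$ at $(x_A,\gamma x_B,x_C)$ is uniform on $[0,1]$. Indeed, this replacement of $x$ does not change the law of $T'$.
- **(T3)** If $\langle A,B|C\rangle$ holds in $P$, then $(x_A,\gamma x_B,x_C)$ has the same law as $(x_A,x_B,x_C)$. Indeed, given $x_C$, the block $x_B$ is independent of $x_A$ and its law is invariant under the subgroup.

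The main example is the *likelihood ratio statistic* $T_\sigma=2m\,I_\sigma(\hat h)$. In the discrete setting $\hat h$ is the entropy function of the empirical distribution.

In the Gaussian setting $\hat h(S)$ is half the log-determinant of the sample covariance matrix of $S$, and we put $\hat h(S)=0$ if $|S|\ge m$. For elementary $\sigma$ with $|C|\le m-3$ this gives $T_\sigma=-m\log(1-r_\sigma^2)$, where $r_\sigma$ is the sample partial correlation. After the random rotation $\gamma$, the law of $1-r_\sigma^2$ is $\mathrm{Beta}\big(\frac{m-2-|C|}2,\frac12\big)$ for almost every $x$. Thus $p_\sigma$ is the usual p-value, a fixed strictly decreasing function of $T_\sigma$.

## 3 Specific concepts

The first concept of this section is our graphical criterion. The second is the certificate used when the criterion fails.

### 3.1 Free lists

Let $L$ be a DAG and $Y$ a list. The DAG $L[Y]$ is obtained from $L$ by adding, for each $\tau\in Y$, a new *test node* $t_\tau$ whose parents are the nodes of $R_\tau$. We say that $\sigma=\langle A,B|C\rangle$ is *free of* $Y$ if
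$$A\perp\!\!\!\perp B\mid C\cup\{t_\tau;\ \tau\in Y\}\quad\text{in } L[Y].$$
A list is *free in* $L$ if it can be ordered so that each member is free of the list of later members.

The moralization criterion gives another form of this condition. Let $U$ be the set of ancestors in $L$ of $R_\sigma\cup\bigcup_{\tau\in Y}R_\tau$. Then $\sigma$ is free of $Y$ iff it has a *splitting*. By this we mean a partition $U=A^*\cup C\cup B^*$ with $A\subseteq A^*$ and $B\subseteq B^*$, such that each of the following sets lies in $A^*C$ or in $B^*C$:

- the family in $L$ of any node of $U$,
- the support of any $\tau\in Y$.

A splitting for $Y$ restricts to a splitting for any sublist of $Y$. This yields the following.

OBSERVATION 3.1 A list is free in $L$ iff each of its non-empty sublists has a member which is free of the rest of that sublist. In particular, freeness of a list of length $k$ can be decided by at most $k^2$ d-separation checks, removing free members greedily.

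### 3.2 Witnesses

A random vector $(X_v)_{v\in N}$ is *linear* if each $X_v$ is a tuple of linear forms over $\mathbb F_2$ in finitely many independent fair bits. Let $V_S$ be the span of the forms at the nodes of $S$. The entropy of $S$ is $\dim V_S\cdot\log2$. Hence $\langle A,B|C\rangle$ holds iff $V_{AC}\cap V_{BC}=V_C$.

Let $\sigma=\langle A,B|C\rangle$ belong to a list $Y$. A *witness for $\sigma$ in $Y$* is a linear vector satisfying all statements of $Y$, together with forms $f_\tau\in V_{R_\tau}$, $\tau\in Y$, such that

- **(W1)** $\sum_{\tau\in Y}f_\tau=0$ and $f_\sigma\neq0$,
- **(W2)** no non-zero element of the span of the $f_\tau$ lies in $V_{AC}$ or in $V_{BC}$.

LEMMA 3.1 Suppose that each member $\sigma$ of a non-empty list $Y$ has a witness $X^\sigma$ in $Y$. Take the witnesses independent, and let $P$ be the law of the vector with $X_v=(X_v^\sigma)_{\sigma\in Y}$. Then there is $Q$ with
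$$\sum_{\sigma\in Y}I_\sigma(Q)>\mathrm{KL}(Q\|P).$$

**Proof:** For the combined vector, $V_S=\bigoplus_\sigma V_S^\sigma$. Put $g_\tau=\sum_{\sigma\in Y}f_\tau^\sigma\in V_{R_\tau}$, and let $F$ be the span of the $g_\tau$. By (W1) they sum to zero, so $\dim F\le|Y|-1$. Let $Q$ be $P$ conditioned on the vanishing of all forms in $F$. Then
$$\mathrm{KL}(Q\|P)=\dim F\cdot\log2\le(|Y|-1)\log2 .$$
It therefore suffices to show $I_\sigma(Q)\ge\log2$ for each $\sigma=\langle A,B|C\rangle$ in $Y$.

Write $F_S=F\cap V_S$. The entropy of $S$ under $Q$ is $(\dim V_S-\dim F_S)\log2$. Since $\sigma$ holds in $P$, we have $I_\sigma(P)=0$ and $F_{AC}\cap F_{BC}=F_C$. Hence
$$I_\sigma(Q)=\big[\dim F_{ABC}-\dim(F_{AC}+F_{BC})\big]\log2 .$$
By (W2), each element of $F_{AC}$ and of $F_{BC}$ has zero component in the summand indexed by $\sigma$. The element $g_\sigma\in F_{ABC}$ has the component $f_\sigma^\sigma\ne0$ there. So the bracket is at least 1. □

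LEMMA 3.2 Let $Y$ be a list of statements from $\mathcal I(L)$. If $\sigma\in Y$ is not free of the rest of $Y$, then it has a witness in $Y$ which is Markov to $L$.

Note that sending a signal along an active path is the usual way to prove completeness of d-separation (Geiger et al. 1990, Meek 1995). Here the signal also passes through test nodes.

**Proof:** Let $\sigma=\langle A,B|C\rangle$, and let $C^+$ consist of $C$ and the test nodes of $L[Y\setminus\sigma]$. By (G4) this DAG has a dependence complex for $C^+$ between some $a\in A$ and some $b\in B$. Among all these complexes choose one, $\kappa$, with the fewest arrows.

The first step is to observe that $\kappa$ has no node of $AB$ other than $a,b$. An inner node of the path in $AB$ would allow us to keep only a section of the path. If a rope contained a node of $A$, we could start there, follow the rope backwards to its collider and continue along the path to $b$. This gives a smaller complex. The case of $B$ is symmetric.

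The second step is to define the vector. A node of $\kappa$ without parents in $\kappa$ gets its own fair bit. Every other node of $\kappa$ gets the sum of its parents in $\kappa$, and nodes outside $\kappa$ get 0. Test nodes have no children, so $(X_v)_{v\in N}$ is Markov to $L$ and satisfies $Y$.

The $q$ colliders cut the path into $q+1$ sections, each with one source. Let $\varepsilon_0,\dots,\varepsilon_q$ be the bits of these sources, in order. Let $c_j$ be the $j$-th collider if it lies in $C^+$, and the last node of its rope otherwise. The nodes of $\kappa$ in $C^+$ are exactly $c_1,\dots,c_q$, and
$$X_a=\varepsilon_0,\qquad X_{c_j}=\varepsilon_{j-1}+\varepsilon_j,\qquad X_b=\varepsilon_q .$$
These $q+2$ forms sum to zero, and any $q+1$ of them are linearly independent. At least one $c_j$ is a test node, since otherwise $\kappa$ would contradict $\sigma\in\mathcal I(L)$.

Finally, put $f_\tau=X_{t_\tau}$ for $\tau\ne\sigma$, and $f_\sigma=X_a+X_b+\sum_{c_j\in C}X_{c_j}$. Then $f_\tau\in V_{R_\tau}$ for all $\tau$, and (W1) holds. The span of all $f_\tau$ is generated by those $X_{c_j}$ for which $c_j$ is a test node. By the first step, $V_{AC}$ is generated by $X_a$ and the remaining $X_{c_j}$. Together these generators omit $X_b$, so they are linearly independent and the two spaces meet only in 0. The same holds for $V_{BC}$, which gives (W2). □

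## 4 Conditions for independence

THEOREM 4.1 Let $L$ be a DAG and $Z$ a list of statements from $\mathcal I(L)$. The following conditions are equivalent.

1. For every discrete $P$ Markov to $L$ and every sample size, the exact p-values of the likelihood ratio statistics of $Z$ are mutually independent.
2. $\sum_{\sigma\in Z}I_\sigma(Q)\le D_L(Q)$ for every discrete $Q$.
3. $Z$ is free in $L$.
4. $Z$ can be enlarged by elementary statements to a list $Z'$ with $\sum_{\sigma\in Z'}I_\sigma=D_L$.

If all members of $Z$ are elementary, a further equivalent condition is

5. $Z$ is a sublist of the labels of a Meek sequence starting in $L$.

Under these conditions the p-values are independent and uniform for every choice of test statistics, in both the discrete and the Gaussian setting.

Note that when $\sum_{\sigma\in Z}I_\sigma=D_K$ for a DAG $K$, condition (2) says $\mathcal I(K)\subseteq\mathcal I(L)$. In that case (2) ⇔ (4) is the characterization of inclusion in (Studený 2005). For the DAG without edges, a related result is the independence of the partial correlations on a regular vine (Lewandowski et al. 2009).

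We need four lemmas. The first adapts the conditioning argument used for decomposable models (Sundberg 1975, Lauritzen 1996).

LEMMA 4.1 Let $Z$ be free in $L$, and let $P$ be a discrete or Gaussian distribution Markov to $L$. For any test statistics, the $p_\sigma$, $\sigma\in Z$, are independent and uniform.

**Proof:** By induction it suffices to show the following: if $\sigma$ is free of $Y$, then $p_\sigma$ is uniform and independent of $(p_\tau)_{\tau\in Y}$.

Take a splitting $U=A^*\cup C\cup B^*$. By the moralization criterion, $\langle A^*,B^*|C\rangle\in\mathcal I(L)$. Let $\gamma$ be uniform on the subgroup fixing the columns in $C$, and put $x'=(x_{A^*},\gamma x_{B^*},x_C)$. By (T3), $x'$ has the same law as $x_U$.

On $A^*C$ the array $x'$ equals $x$, and on $B^*C$ it equals $\gamma x$. Each $R_\tau$, $\tau\in Y$, lies in one of these two sets, so $p_\tau(x')=p_\tau(x)$ by (T1). By (T2), $p_\sigma(x')$ is uniform given $x$ and $(\xi_\tau)_{\tau\in Y}$. Hence $p_\sigma(x')$ is uniform and independent of $(p_\tau(x'))_{\tau\in Y}$. □

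LEMMA 4.2 Let $P$ be a discrete distribution satisfying all statements of $Z$. Suppose that the exact p-values of their likelihood ratio statistics are mutually independent under $P$ for every $m$. Then $\sum_{\sigma\in Z}I_\sigma(Q)\le\mathrm{KL}(Q\|P)$ for every $Q$ on the same state spaces.

**Proof:** Under the random permutation defining $p_\sigma$, a table of counts $\nu$ on $ABC$ with the observed margins on $AC$ and $BC$ has probability
$$\frac{\prod\nu_{AC}!\ \prod\nu_{BC}!}{\prod\nu_C!\ \prod\nu_{ABC}!}=\exp\{-m\,I_\sigma(\nu/m)+O(\log m)\}.$$
The products run over cells, and the equality follows from Stirling's formula, uniformly in $\nu$. There are only polynomially many tables. Therefore $p_\sigma\le\exp\{-mI_\sigma(\hat Q)+O(\log m)\}$, where $\hat Q$ is the empirical distribution.

We may assume $\mathrm{KL}(Q\|P)<\infty$. Choose possible empirical distributions $Q_m\to Q$ whose supports lie in that of $P$. The event $\hat Q=Q_m$ has probability $\exp\{-m\,\mathrm{KL}(Q_m\|P)+O(\log m)\}$. On this event $\prod_\sigma p_\sigma\le e^{-s_m}$, where $s_m=m\sum_\sigma I_\sigma(Q_m)-O(\log m)$.

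The p-values are independent, and uniform by (T2) and (T3). So for $0<\theta<1$ Markov's inequality gives
$$\Pr\Big\{\prod_\sigma p_\sigma\le e^{-s_m}\Big\}\le e^{-\theta s_m}(1-\theta)^{-|Z|}.$$
Comparing exponents as $m\to\infty$ yields $\theta\sum_\sigma I_\sigma(Q)\le\mathrm{KL}(Q\|P)$. Let $\theta\to1$. □

LEMMA 4.3 Let the support of $\sigma=\langle A,B|C\rangle$ be complete in a chordal graph $H$ over $U$, and suppose that no node outside $R_\sigma$ has neighbours in both $A$ and $B$. Let $H'$ be $H$ without the lines between $A$ and $B$. Then $H'$ is chordal.

If $G$ and $G'$ extend $H$ and $H'$ and give the same parents to the nodes outside $U$, then $D_{G'}-D_G=I_\sigma$. If $\sigma$ is elementary, there is a Meek sequence from $G'$ to $G$ whose only label is $\sigma$.

**Proof:** By (C2), $H$ has a perfect ordering which starts with $C$, then $A$, then $B$. The earlier neighbours of a node outside $R_\sigma$ do not meet both $A$ and $B$, so the ordering is also perfect for $H'$.

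By (G2) we may orient both graphs along this ordering. Then $G$ arises from $G'$ by adding all arrows from $A$ to $B$. The nodes of $B$ contribute $h(BC)-h(C)$ to $D_{G'}$ and $h(ABC)-h(AC)$ to $D_G$. The difference is $I_\sigma(h)$. If $\sigma$ is elementary, one arrow is added and its label is $\sigma$. □

LEMMA 4.4 Condition (3) implies (4), and it implies (5) if all members of $Z$ are elementary.

**Proof:** Order $Z$ as $\sigma_i=\langle A_i,B_i|C_i\rangle$, $i=1,\dots,k$, so that each member is free of the later ones. Let $U_i=A_i^*\cup C_i\cup B_i^*$ be the corresponding splittings, and put $U_0=N$. The sets $U_0\supseteq U_1\supseteq\dots\supseteq U_k$ are ancestral in $L$.

Let $H_0$ be the complete graph over $N$. Let $H_i$ be the union of the subgraphs of $H_{i-1}$ induced by $A_i^*C_i$ and by $B_i^*C_i$. Let $H_i^+$ be $H_i$ together with all lines between $A_i$ and $B_i$. By induction and the definition of a splitting, the following sets are complete in $H_i$: the families in $L$ of the nodes of $U_i$, and the supports of $\sigma_j$ for $j>i$.

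In particular, $R_{\sigma_i}$ is complete in $H_{i-1}$, so $H_i^+$ is a subgraph of $H_{i-1}$. The graph $H_i$ consists of two pieces glued along $C_i$. The graph $H_i^+$ consists of the same pieces glued to the complete graph over $R_{\sigma_i}$ along $A_iC_i$ and $B_iC_i$. By (C1) and induction both are chordal. Lemma 4.3 applies to $H_i^+$ and $\sigma_i$, with $H'=H_i$.

Let $G_i$ and $G_i^+$ extend $H_i$ and $H_i^+$, the nodes outside $U_i$ keeping their parents from $L$. We claim that $\mathcal I(G_{i-1})\subseteq\mathcal I(G_i^+)$. Let $P$ be discrete and Markov to $G_i^+$. Its marginal on $U_{i-1}$ is a product of factors on complete sets of $H_i^+$ and on families in $L$. All these sets are complete in $H_{i-1}$. Nodes outside $U_{i-1}$ have the same parents in both DAGs, so $P$ is Markov to $G_{i-1}$ by (C3). This proves the claim. The same argument gives $\mathcal I(G_k)\subseteq\mathcal I(L)$.

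Now consider the chain
$$L,\ G_k,\ G_k^+,\ G_{k-1},\ G_{k-1}^+,\ \dots,\ G_1,\ G_1^+,\ G_0 .$$
By Lemma 4.3, the step from $G_i$ to $G_i^+$ lowers $D$ by $I_{\sigma_i}$. By (G1), each other step is realized by a Meek sequence. Since $D_{G_0}=0$, Observation 2.1 gives (4). In the elementary case the whole chain is realized by a Meek sequence, which gives (5). □

**Proof of Theorem 4.1:** Lemma 4.1 gives (3) ⇒ (1) and the last assertion. Lemma 4.2 and minimization over $P$ give (1) ⇒ (2).

Suppose that (3) fails. By Observation 3.1, some non-empty sublist $Y$ has no member free of the rest. Lemmas 3.2 and 3.1 give a distribution $P$ Markov to $L$ and a distribution $Q$ with
$$\sum_{\sigma\in Z}I_\sigma(Q)\ge\sum_{\sigma\in Y}I_\sigma(Q)>\mathrm{KL}(Q\|P)\ge D_L(Q).$$
Thus (2) ⇒ (3).

By Lemma 4.4, (3) implies (4) and, in the elementary case, (5). Each of these implies (2), by Observation 2.1 and the non-negativity of $I_\sigma(Q)$ and $D_K(Q)$. □

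REMARK 4.1 Nodes outside all supports need not be observed. Hence the theorem also covers DAGs with hidden variables whose state spaces are unrestricted. ◊

REMARK 4.2 Shipley's test uses the statements $\langle u,v|pa_L(u)pa_L(v)\rangle$ for non-adjacent $u,v$. These are the statements of the enforced inclusion condition in (Kočka et al. 2001). They need not form a free list. For three isolated nodes, each pair is d-connected through the test nodes of the other two pairs. Observation 3.1 decides the matter for any given $L$. The labels of a Meek sequence from $L$ to a complete DAG always provide a free list which defines the same model. ◊

## 5 Lists without a given DAG

Any list defines a model, namely the set of distributions satisfying all its members. One may ask when its tests are independent under this model, or when the likelihood ratio statistic of the model is the sum of the separate statistics. Questions of this type go back to Darroch and Silvey (1963). Either property forces the model to be that of a DAG.

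THEOREM 5.1 For any list $Z$ the following conditions are equivalent.

- **(a)** For every discrete $P$ satisfying $Z$ and every sample size, the exact p-values of the likelihood ratio statistics of $Z$ are mutually independent.
- **(b)** $\sum_{\sigma\in Z}I_\sigma(Q)\le\mathrm{KL}(Q\|P)$ for all discrete $Q$ and all $P$ on the same state spaces which satisfy $Z$.
- **(c)** $\sum_{\sigma\in Z}I_\sigma=D_L$ for some DAG $L$ over $N$.

Note that (b) holds whenever $\sum_\sigma I_\sigma(Q)$ equals the divergence of $Q$ from the model for all $Q$.

**Proof:** Under (c), a discrete distribution satisfies $Z$ iff it is Markov to $L$. So the members of $Z$ lie in $\mathcal I(L)$, and Theorem 4.1 gives (a). Lemma 4.2 gives (a) ⇒ (b).

Assume (b). We maintain a sublist $Y$, a chordal graph $H$ over some $U\subseteq N$, and a DAG $G$ extending $H$. We require that the support of each member of $Y$ be a complete set of $H$, and that $D_G=\sum_{\sigma\in Z\setminus Y}I_\sigma$. Initially $Y=Z$ and $H$ is complete over $N$. Two operations preserve these requirements.

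**I.** Suppose that a simplicial node $v$ of $H$ lies in the support of no member of $Y$. Reorient $H$ along a perfect ordering ending in $v$. The resulting DAG is equivalent to $G$ and extends $H-v$. Replace $H$ by $H-v$.

**II.** Suppose that $\sigma=\langle A,B|C\rangle\in Y$ satisfies

- (i) the support of no other member of $Y$ meets both $A$ and $B$,
- (ii) no node of $H$ outside $R_\sigma$ has neighbours in both $A$ and $B$.

Remove $\sigma$ from $Y$ and apply Lemma 4.3. The other supports remain complete by (i).

Each operation lowers $|U|+|Y|$, and (c) holds once $Y$ is empty. So suppose that $Y\neq\emptyset$ and neither operation applies. We construct, for every $\sigma=\langle A,B|C\rangle\in Y$, a witness in $Y$ which satisfies all of $Z$. The distribution $P$ of Lemma 3.1 then satisfies $Z$, contradicting (b). Below, $\varepsilon,\varepsilon'$ are independent fair bits, and unspecified variables and forms are 0.

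If (i) fails, choose $\tau\ne\sigma$ in $Y$ and nodes $a\in A\cap R_\tau$, $b\in B\cap R_\tau$. Put $X_a=\varepsilon$ and $X_b=\varepsilon'$. The variables are mutually independent, so every statement holds.

If (i) holds, then (ii) fails. Let $y_0\notin R_\sigma$ be adjacent to $a\in A$ and to $b\in B$. By (C2), the component of $y_0$ in $H-R_\sigma$ contains a simplicial node of $H$. As operation I does not apply, that node lies in the support of a member of $Y$. Follow a path $y_0,\dots,y_j$ in this component, where $j\ge0$, and stop at the first node lying in the support of some $\tau\in Y$. Then $\tau\neq\sigma$. Put
$$X_a=\varepsilon,\qquad X_b=\varepsilon',\qquad X_{y_0}=\dots=X_{y_j}=\varepsilon+\varepsilon' .$$
The law of $X_U$ is a product of factors on the complete sets $\{a,b,y_0\}$ and $\{y_i,y_{i+1}\}$ and on single nodes. By (C3) the vector is Markov to $G$, so it satisfies $Z\setminus Y$.

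The support of a member of $Y$ contains none of $y_0,\dots,y_{j-1}$. It contains at most two of $a,b,y_j$, because of (i) and because $y_j\notin R_\sigma$. Any two of these three variables are independent. So the vector satisfies $Y$ as well.

In both cases put $f_\sigma=f_\tau=\varepsilon+\varepsilon'$. Since $V_{AC}=\{0,\varepsilon\}$ and $V_{BC}=\{0,\varepsilon'\}$, conditions (W1) and (W2) hold. □

## 6 Comparing nested models

### 6.1 Exact tests of $L$ against $K$

Let $W(L,K)$ be twice the amount by which the maximized log-likelihood of $K$ exceeds that of $L$. Let $n_j(G)$ be the number of nodes of $G$ with more than $j$ parents.

THEOREM 6.1 Let $\mathcal I(K)\subseteq\mathcal I(L)$, and let each node of $K$ have at most $m-2$ parents. Put $e_j=n_j(K)-n_j(L)$. Then $e_j\ge0$, and under every Gaussian distribution Markov to $L$ the statistic $\exp\{-W(L,K)/m\}$ has the law of
$$\prod_{j\ge0}\ \prod_{i=1}^{e_j}\beta_{j,i},\qquad \beta_{j,i}\sim\mathrm{Beta}\Big(\frac{m-2-j}2,\frac12\Big)\ \text{independent}.$$
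Moreover, let $L=K_0,K_1,\dots,K_r=K$ be any chain with $\mathcal I(K_i)\subseteq\mathcal I(K_{i-1})$. Then the statistics $W(K_{i-1},K_i)$ are mutually independent.

Thus the null law depends only on $m$ and the two in-degree sequences. The second assertion is an analogue of Cochran's theorem for DAG models.

**Proof:** By (G1), take a Meek sequence from $L$ to $K$ passing through the $K_i$, and let $Z$ be its list of labels. A legal reversal exchanges two in-degrees. An adding with label $\langle a,b|C\rangle$ raises $n_{|C|}$ by one and leaves the other $n_j$ unchanged. So exactly $e_j$ labels have $|C|=j$, and all labels have $|C|\le m-3$.

The maximized log-likelihood of a DAG $G$ in the sequence is $-mD_G(\hat h)$ plus a term not depending on $G$. By Observation 2.1,
$$W(L,K)=-m\sum_{\sigma\in Z}\log(1-r_\sigma^2).$$
The terms are independent by Theorem 4.1, and their laws were given in Section 2.3. The statistics $W(K_{i-1},K_i)$ are sums over disjoint groups of these terms. □

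REMARK 6.1 Let $L$ be $a\to b\to c\to d$. As in Remark 6.1 of (Kočka et al. 2001), obtain $K$ by adding $b\to d$, reversing $c\to d$ and adding $a\to c$. The node $c$ is last in every causal ordering of a DAG equivalent to $K$, and in no causal ordering of a DAG equivalent to $L$. Also, $K$ is not decomposable. The labels are $\langle b,d|c\rangle$ and $\langle a,c|bd\rangle$, so the theorem gives two independent factors, with $j=1$ and $j=2$. ◊

In the discrete setting the law of $W(L,K)$ depends on the parameters, but an exact test still exists. Let node $v$ have $s_v\ge2$ states. For $\sigma=\langle a,b|C\rangle$ let $F_\sigma$ be the chi-square distribution function with $(s_a-1)(s_b-1)\prod_{c\in C}s_c$ degrees of freedom.

COROLLARY 6.1 Let $Z$ be the list of labels of a Meek sequence from $L$ to $K$. For every discrete $P$ Markov to $L$ and every $m$, the statistic $\sum_{\sigma\in Z}F_\sigma^{-1}(1-p_\sigma)$ has exactly a chi-square law. Its number of degrees of freedom is the difference between the numbers of free parameters of $K$ and $L$.

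**Proof:** By Theorem 4.1 the terms are independent chi-square variables. A legal reversal preserves the number of free parameters, and an adding raises it by the degrees of freedom of its label. □

### 6.2 Overfitting

Let $n=|N|$, and let the data be Gaussian and Markov to a DAG $L$ with in-degrees at most $d$. The *score* of a DAG $G$ is twice its maximized log-likelihood minus $\lambda|\mathcal E(G)|$. Fix a bound $d'$ with $d<d'\le m-2$. We say that *overfitting* occurs if some $K$ with in-degrees at most $d'$ and $\mathcal I(K)\subsetneq\mathcal I(L)$ scores at least as high as $L$.

For decomposable models, Foygel and Drton (2010) used the exact law of the likelihood ratio to show that a penalty slightly above $4\log n$ prevents overfitting. For DAGs with unknown ordering, a simultaneous bound over all parent sets, as in (Zhou Chang 2023), calls for a penalty of order $d'\log n$. Theorem 6.1 lets us follow the method of Foygel and Drton instead. The correct order turns out to be $d+\log n$.

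LEMMA 6.1 The DAGs $K$ with $\mathcal I(K)\subseteq\mathcal I(L)$ and $|\mathcal E(K)|=|\mathcal E(L)|+k$ form at most $(16^dn^2)^k/k!$ equivalence classes.

**Proof:** By (G3), $K$ has all edges of $L$ and $k$ new ones. Call a node *touched* if it is an end of a new edge. For a touched node $w$, let $S_w$ be the set of untouched nodes which are children of $w$ in $L$ and parents of $w$ in $K$.

Any two nodes of $S_w$ are adjacent in $L$. Otherwise they would form an immorality at $w$ in $K$ but not in $L$, contrary to (G3). So $S_w\cup\{w\}$ is complete in $L$, and $w$ is its first node in a causal ordering.

The *code* of $w$ is the pair $(S_w\cup\{w\},\ pa_L(w)\cap pa_K(w))$. It determines $w$. A non-empty complete set of $L$ consists of its last node and some parents of that node, so there are at most $n2^d$ such sets. Hence there are at most $n4^d$ codes.

Record each new arrow of $K$ as the ordered pair of the codes of its ends. There are at most $(n4^d)^{2k}/k!$ possible sets of $k$ records. The records determine $\mathcal E(K)$ and the direction in $K$ of every edge at a touched node. Hence they determine the immoralities at touched nodes. The immoralities at untouched nodes are determined by (G3). Now apply (G2). □

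THEOREM 6.2 Put $u=\lambda(m-1-d')/(2m)$. If $u\ge1$, then the probability of overfitting is at most
$$\exp\{16^dn^2\,u\,e^{1-u}\}-1 .$$
Suppose further that $n\to\infty$, $d\le n-2$ and $d'/m\to0$, and fix $0<\delta<1$.

- **(i)** If $\lambda\ge(1+\delta)(4\log n+2d\log16)$, the probability of overfitting tends to 0, uniformly over $L$ and the distribution.
- **(ii)** If $\lambda\le(1-\delta)\max\{4\log n,\ d/\pi\}$, it tends to 1 for suitable $L$ and distributions faithful to $L$.

**Proof:** If $\beta\sim\mathrm{Beta}(\alpha,\frac12)$, then $-\log\beta$ has density proportional to $e^{-\alpha t}(1-e^{-t})^{-1/2}$. The ratio of this density to $e^{-\alpha t}$ is decreasing, and its ratio to $t^{-1/2}e^{-\alpha t}$ is increasing. So in the stochastic order
$$\chi_1^2\ \le\ -2\alpha\log\beta\ \le\ \chi_2^2 .$$
If $K$ has $k\ge1$ extra edges, Theorem 6.1 and Chernoff's bound give
$$\Pr\{W(L,K)\ge k\lambda\}\le\Pr\{\chi_{2k}^2\ge2ku\}\le(ue^{1-u})^k .$$
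Summing over classes by Lemma 6.1 gives the stated bound. Under the assumption of (i), eventually $u\ge(1+\delta/2)\log(16^dn^2)$, and (i) follows.

For (ii) we use one of two examples, according to which term attains the maximum.

**I.** Suppose $\lambda\le4(1-\delta)\log n$. Take $L$ without edges, and consider the $\binom n2$ models with one edge. Any two of their labels form a free list, so the events $W(L,K)\ge\lambda$ are pairwise independent. Each has probability at least $\Pr\{\chi_1^2\ge\lambda\}\ge n^{-2+2\delta+o(1)}$. The expected number of these events tends to infinity. By Chebyshev's inequality, one of them occurs with probability tending to 1.

**II.** Suppose $\lambda\le(1-\delta)d/\pi$ and $d/\pi\ge4\log n$, so that $d\to\infty$. Let $L$ be complete on $\{1,\dots,d,y\}$ with all other nodes isolated, and let $z$ be an isolated node. Let all variables except $X_y$ be independent standard normal. Put $X_y=X_0+X_1+\dots+X_d$, where $X_0$ is independent standard normal noise.

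For each $S\subseteq\{1,\dots,d\}$ we can reorder the complete part so that $S$ is the set of parents of $y$, and then add $z\to y$. The resulting DAG $K$ has in-degrees at most $d+1\le d'$. It satisfies $W(L,K)\ge mr^2$, where $r$ is the sample partial correlation of $z$ and $y$ given $S$. We now choose $S$ from the data.

After centring, the columns lie in a space of dimension $m-1$. Let $e$ be the unit vector along $x_z$, and write $x_i=g_ie+w_i$ with $w_i\perp e$, for $i=0,\dots,d$. Given $e$, all $g_i$ and $w_i$ are independent and standard normal. Let $S=\{i\ge1;\ g_i\le0\}$, and put
$$s=\sum_{i\notin S}g_i,\qquad w=\sum_{i\notin S}w_i,$$
where both sums include $i=0$. The vectors $x_y$ and $se+w$ have the same residual after projection on the columns in $S$. If $\zeta$ is the residual of $e$, then
$$|r|\ \ge\ \frac{\big|\,s\|\zeta\|+\langle\zeta/\|\zeta\|,\,w\rangle\,\big|}{\sqrt{s^2+\|w\|^2}} .$$

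The following estimates hold in probability.

- By the law of large numbers, $s\sim d/\sqrt{2\pi}$ and $|S|\sim d/2$.
- The squared projection of $e$ on all of $x_1,\dots,x_d$ has mean $d/(m-1)$, so $\|\zeta\|\to1$.
- Given $e$, the $g_i$ and the columns in $S$, the vector $w$ is normal on $e^\perp$ with variance $d+1-|S|$ in each direction. So the inner product above is $O(\sqrt d)$, and $s^2+\|w\|^2\sim md/2$.

Therefore $mr^2\ge(1-o(1))\,d/\pi$ in probability, and overfitting occurs with probability tending to 1.

Finally, for fixed $n$ and $m$ the probability of overfitting is continuous in the distribution. Faithful distributions are dense among the Gaussian distributions Markov to $L$. So the example can be taken faithful. □

## 7 Conclusion

For statements represented in a DAG, three properties were shown to coincide: independence of the exact tests for discrete data, an inequality for conditional mutual informations, and a d-separation condition with test nodes. For elementary statements they mean that the list lies along a Meek sequence. Thus the sequences introduced to describe inclusion also describe exactly which tests are independent. This gives exact tests for all nested pairs of DAG models.

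Two questions remain open. First, necessity was proved for discrete distributions with unrestricted state spaces. We do not know whether freeness is also necessary for binary or for Gaussian variables. Second, Theorem 6.2 concerns only models which contain the true one. Excluding the other models requires assumptions on the strength of dependences, and we have not determined the weakest such assumptions.
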